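# Isotropic States in the Statistical Inverse Problem of Quantum Mechanics

Claude

*Autonomous unpublished manuscript*

> "Nobody will embrace the unembraceable."
> Koz'ma Prutkov

**Abstract**
The estimation of a psi function from $n$ coordinate and $m$ momentum measurements is studied with no restriction on the number of expansion coefficients. Bogdanov proposed for this experiment the isotropic covariance $(E-\rho)/(n+m)$. We ask which states actually have an isotropic Cramér–Rao covariance, and we answer this for all states whose two densities are positive almost everywhere. Up to elementary symmetries, the isotropic states are the functions $e^{ax}/\cosh(x-i\pi b/2)$ with $|a|,|b|<1$ and $|ab|=1/2$. Their covariance is $\frac12(\frac1n+\frac1m)(E-\rho)$, which for $n=m$ is exactly twice the proposed value. These states are optimal: for $n=m$ the experiment retains at least the fraction $\sin^2(\pi/8)$ of the quantum Fisher information in every direction, and no larger fraction is possible. Each of them lies in a convex cone, with dense complex span, on which the nonlinear reconstruction is Lipschitz stable. With two or more degrees of freedom there are no isotropic states, although states with bounded covariance still exist.

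**Introduction**

The oldest scheme of quantum tomography measures the coordinate on one part of an ensemble and the momentum on another. The data are samples from $|\psi(x)|^2$ and $|\tilde\psi(p)|^2$, where $\tilde\psi$ is the Fourier transform of $\psi$. Pauli [1] asked whether these densities determine the state. In general they do not [2].

The known general results on stability are also negative. Phase retrieval from a frame is never uniformly stable in infinite dimension [3]. Liehr, Omer, Pineau, and Taylor [4] proved the same for every pair of unitary measurement settings. Stability in Pauli's problem has been obtained by confining the state to specially constructed closed subspaces [5].

In finite dimension the statistical side is well understood. By the Gill–Massar inequality [6], separate measurements on copies of a pure state cannot retain more than half of the quantum Fisher information in all directions at once. A measurement adapted to the state attains this value [7]. Xiao, Yang, and Zhu [8] showed that with two fixed bases the fraction retained at the worst state is zero. With $L$ bases it is asymptotically at most $\frac12-\frac1{2\sqrt L}$ as the dimension grows.

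The negative results above concern the worst state. They do not decide whether there is even one state at which coordinate and momentum data control all directions of $L^2(\mathbb R)$ uniformly.

In his paper on the root estimator, Bogdanov [9, Eq. (10.25)] proposed the following covariance for the expansion coefficients in this experiment:

$$\Sigma=\frac{1}{n+m}(E-\rho). \tag{I.1}$$

Here $\Sigma_{ij}$ is the mean of $\delta c_i\,\delta c_j^*$, $E$ is the unit operator, and $\rho$ is the projection onto $\psi$. The formula assigns one variance to all coefficients orthogonal to the state, however many are estimated. Its derivation keeps only the Hermitian part of the Fisher information. The remaining part, included in later work [10], depends on the state. It is therefore natural to ask for which psi functions the form of (I.1) survives, and with what constant.

We call a state *regular* if $\psi\ne0$ and $\tilde\psi\neq0$ almost everywhere. Our main result is that a regular state has covariance proportional to $E-\rho$ if and only if

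$$\psi(x)=\frac{e^{ax}}{\cosh(x-i\pi b/2)},\qquad -1<a,b<1,\qquad |ab|=\frac12, \tag{I.2}$$

up to a constant factor, a dilation, and shifts in coordinate and momentum. In that case

$$\Sigma=\frac12\Big(\frac1n+\frac1m\Big)(E-\rho). \tag{I.3}$$

No regular state has a smaller worst-direction variance. For $n=m$, the largest possible worst-direction fraction of the quantum Fisher information is $\frac12-\frac1{2\sqrt2}$. This is the expression of [8] at $L=2$, but here it refers to the best state and is attained. To our knowledge, no state in $L^2(\mathbb R)$ was previously known at which this fraction is positive.

Three ingredients are borrowed. The description of pure-state Fisher information by a complex symmetric operator is standard; see [7, 10] and, for two bases, [11]. The construction uses Kato's commutator of rank one [12, 13]. The converse is reduced to a functional equation of Levi-Civita [14]. It is related in spirit to Kato's theorem that rank-one commutators $i[f(\hat p),g(\hat x)]$ come only from hyperbolic tangents, although our hypothesis is not a commutator identity.

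## 1. Fisher Information and Covariance for Mutually Complementing Experiments

An asterisk denotes complex conjugation and a plus denotes the adjoint. We write $\langle g,h\rangle=\int g^*h\,dx$, $\ \tilde h(p)=(2\pi)^{-1/2}\int h(x)e^{-ipx}dx$, and $\Pi h(x)=h(-x)$. Put

$$N=n+m,\qquad \sigma^2=\frac{N}{2nm}=\frac12\Big(\frac1n+\frac1m\Big).$$

Throughout, $\psi$ is a normalized regular state. It defines two functions of modulus one,

$$u=\psi/\psi^*,\qquad w=\tilde\psi/\tilde\psi^*,$$

and two antiunitary involutions,

$$J_xh=uh^*,\qquad \widetilde{J_ph}=w\,\tilde h^*. \tag{1.1}$$

Both involutions fix $\psi$ and therefore preserve its orthogonal complement $\psi^\perp$. Since $J_ph=w(\hat p)\Pi h^*$, their product is the unitary operator

$$U=J_xJ_p=u(\hat x)\,\Pi\,w^*(\hat p). \tag{1.2}$$

Set $C=(U+U^+)/2$. Then $C\psi=\psi$ and $\|C\|\le1$.

States near $\psi$, with the global phase fixed, have the form $\sqrt{1-\|h\|^2}\,\psi+h$ with $h\in\psi^\perp$. Regularity and the bound $\big||\psi+h|-|\psi|\big|\le|h|$ show, by dominated convergence, that every finite-dimensional submodel is differentiable in quadratic mean at $h=0$.

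The score of a coordinate measurement in the direction $h$ is $2\operatorname{Re}(h/\psi)=(h+J_xh)/\psi$, and similarly for the momentum. The Fisher information is therefore

$$I(h)=n\|h+J_xh\|^2+m\|h+J_ph\|^2=2\operatorname{Re}\langle h,(N+K)h\rangle, \tag{1.3}$$

where $K=nJ_x+mJ_p$. The operator $K$ is antilinear and is self-adjoint for the real scalar product. It satisfies

$$K^2=n^2+m^2+2nm\,C. \tag{1.4}$$

Since $K(ih)=-iKh$, the spectrum of $K$ is symmetric about zero. The quantum Fisher information of $N$ copies is $4N\|h\|^2$. The fraction retained in the worst direction is thus

$$\eta(\psi)=\inf_{0\ne h\perp\psi}\frac{I(h)}{4N\|h\|^2}=\frac12-\frac{\sqrt{n^2+m^2+2nm\gamma}}{2N}, \tag{1.5}$$

where $\gamma$ is the largest point of the spectrum of $C$ on $\psi^\perp$.

The Cramér–Rao bound for the real parameter $\operatorname{Re}\langle g,h\rangle$ is

$$v(g)=\sup_{h\perp\psi}\big\{2\operatorname{Re}\langle g,h\rangle-I(h)\big\}\in[0,\infty]. \tag{1.6}$$

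If $h$ is restricted to a finite-dimensional subspace, (1.6) is the usual quadratic form of the inverse Fisher matrix. Along any increasing sequence of subspaces with dense union, these forms increase to $v(g)$. So (1.6) is the bound obtained when the number of harmonics tends to infinity at a fixed state, and it does not depend on the basis (see also [15, Ch. 25]).

The bound for the complex coefficient $\langle g,h\rangle$ is $\Sigma(g)=v(g)+v(ig)$. This is the quadratic form of the matrix in (I.1), and setting $K=0$ would give exactly (I.1).

Let $g_\perp=(E-\rho)g$, and replace $N$ in (1.3) by $N'>N$. Then

$$v(g)=\tfrac12\operatorname{Re}\langle g_\perp,(N'+K)^{-1}g_\perp\rangle,\qquad v(ig)=\tfrac12\operatorname{Re}\langle g_\perp,(N'-K)^{-1}g_\perp\rangle .$$

The sum is $N'\langle g_\perp,(N'^2-K^2)^{-1}g_\perp\rangle$. Letting $N'\downarrow N$ and using (1.4) and monotone convergence, we obtain

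$$\Sigma(g)=\sigma^2\,\langle g_\perp,(E-C)^{-1}g_\perp\rangle. \tag{1.7}$$

The right side is a spectral integral and may be infinite. In particular,

$$\sup_{\|g\|=1}\Sigma(g)=\frac{\sigma^2}{1-\gamma}. \tag{1.8}$$

We call $\psi$ *isotropic* if $\Sigma(g)$ is a finite constant times $\|g_\perp\|^2$. By (1.7), this means that $C$ acts on $\psi^\perp$ as a scalar smaller than one.

## 2. Lower Bound on the Covariance. Chebyshev–Hermite Basis

So far we have hardly used the fact that the two representations are related by the Fourier transform. This fact forces $U$ to have mean value zero.

Let $\varphi_k$ be the Chebyshev–Hermite functions, so that $\tilde\varphi_k=(-i)^k\varphi_k$. By (1.2),

$$\langle\varphi_k,U\varphi_k\rangle=\frac{(-i)^k}{\sqrt{2\pi}}\iint u(x)w^*(p)e^{-ipx}\varphi_k(x)\varphi_k(p)\,dx\,dp .$$

Mehler's formula [16] states that, for $|z|<1$,

$$\sum_{k\ge0}z^k\varphi_k(x)\varphi_k(p)=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\frac{4zxp-(1+z^2)(x^2+p^2)}{2(1-z^2)} .$$

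Take $z=-ir$ with $0<r<1$. The sum and the integral may be interchanged, because $\|\varphi_k\|_{L^1}^2\le\pi(k+3/2)$ by the Cauchy–Schwarz inequality with weight $1+x^2$. This gives

$$\sum_k r^k\langle\varphi_k,U\varphi_k\rangle=\frac{1}{\sqrt{\pi(1+r^2)}}\cdot\frac1{\sqrt{2\pi}}\iint F(x)G(p)e^{-i\lambda xp}\,dx\,dp,$$

where

$$F=u\,e^{-\beta x^2/2},\qquad G=w^*e^{-\beta p^2/2},\qquad \beta=\frac{1-r^2}{1+r^2},\qquad \lambda=\frac{(1+r)^2}{1+r^2}.$$

By Plancherel's theorem, the double integral divided by $\sqrt{2\pi}$ has modulus at most $\lambda^{-1/2}\|F\|\|G\|=\sqrt{\pi/(\lambda\beta)}$. Hence

$$\Big|\sum_k r^k\langle\varphi_k,U\varphi_k\rangle\Big|\le\frac1{(1+r)\sqrt\beta}\le\frac1{\sqrt{1-r}}. \tag{2.1}$$

Taking real parts, we find that for every regular state

$$\lim_{r\uparrow1}\,(1-r)\sum_kr^k\langle\varphi_k,C\varphi_k\rangle=0. \tag{2.2}$$

Put $c_k=\langle\varphi_k,\psi\rangle$. We have $\langle\varphi_k,C\varphi_k\rangle\le\gamma+(1-\gamma)|c_k|^2$, with equality if $C$ is scalar on $\psi^\perp$. Since $\sum|c_k|^2=1$, relation (2.2) gives $\gamma\ge0$ in general and $\gamma=0$ for an isotropic state.

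Next, the inequality $(1-t)^{-1}\ge1+t$ and (1.7) give

$$\Sigma(\varphi_k)\ge\sigma^2\big(1+\langle\varphi_k,C\varphi_k\rangle-2|c_k|^2\big).$$

By the Hardy–Littlewood Tauberian theorem [17], a nonnegative sequence with Abel mean one has Cesàro mean one. This applies to $1+\langle\varphi_k,C\varphi_k\rangle$. Together with (1.5) and (1.8), it proves the following.

**Result 1.** *Every regular state satisfies*

$$\eta(\psi)\le\frac12-\frac{\sqrt{n^2+m^2}}{2(n+m)},\qquad \sup_{\|g\|=1}\Sigma(g)\ge\sigma^2,\qquad \liminf_{s\to\infty}\frac1s\sum_{k<s}\Sigma(\varphi_k)\ge\sigma^2. \tag{2.3}$$

*A regular state is isotropic if and only if*

$$U+U^+=2\rho. \tag{2.4}$$

*In that case (I.3) holds and all three bounds in (2.3) are equalities.*

Since $\sigma^2\ge2/N$, formula (I.1) holds for no regular state in the unrestricted model. Condition (2.4) says that $J_x$ and $J_p$ anticommute on $\psi^\perp$. It remains to solve it.

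## 3. Exactly Solvable States

Let $\tau=\sqrt{\pi/2}$, so that $1/\cosh\tau x$ is its own Fourier transform. For $-1<a,b<1$ consider the Schwartz function

$$\psi_{a,b}(x)=\frac{c\,e^{a\tau x}}{\cosh(\tau x-i\pi b/2)}, \tag{3.1}$$

where $c>0$ is the normalizing constant. Substitute $x=y+i\tau b$ in the Fourier integral and move the contour back to the real axis. No pole is crossed, since the poles of $1/\cosh\tau y$ nearest to the axis are $\pm i\tau$. We obtain

$$\tilde\psi_{a,b}(p)=e^{i\pi ab/2}\,\frac{c\,e^{b\tau p}}{\cosh(\tau p+i\pi a/2)}. \tag{3.2}$$

The state is regular, and

$$u(x)=\frac{\cosh(\tau x+i\pi b/2)}{\cosh(\tau x-i\pi b/2)},\qquad w=e^{i\pi ab}w_0,\qquad w_0(p)=\frac{\cosh(\tau p-i\pi a/2)}{\cosh(\tau p+i\pi a/2)}.$$

We have $u(-x)=u^*(x)$ and $w_0(-p)=w_0^*(p)$. Therefore (1.2) yields

$$U^2=e^{-2\pi iab}\,u(\hat x)\,w_0(\hat p)\,u^*(\hat x)\,w_0^*(\hat p). \tag{3.3}$$

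We now use Kato's observation [12, 13]. The operator $\tanh\tau\hat p$ is convolution with the principal value of $i/(2\tau\sinh\tau t)$. Hence $[\tanh\tau\hat x,\tanh\tau\hat p]$ has the kernel

$$\frac{i}{2\tau}\,\frac{\tanh\tau x-\tanh\tau y}{\sinh\tau(x-y)}=\frac{i}{2\tau\cosh\tau x\,\cosh\tau y},$$

which has rank one.

Introduce the boundedly invertible operators

$$A=E-i\tan(\pi b/2)\tanh\tau\hat x,\qquad B=E+i\tan(\pi a/2)\tanh\tau\hat p .$$

Then $u(\hat x)=2A^{-1}-E$ and $w_0(\hat p)=2B^{-1}-E$. The identity

$$[A^{-1},B^{-1}]=A^{-1}B^{-1}[A,B]B^{-1}A^{-1}$$

shows that $[u(\hat x),w_0(\hat p)]$ has rank at most one. By (3.3), so does $U^2-e^{-2\pi iab}E$.

If $ab\neq0$, this last operator has $\psi$ as an eigenvector with the nonzero eigenvalue $1-e^{-2\pi iab}$. Its range is then the line spanned by $\psi$. It also preserves $\psi^\perp$, so it vanishes there. If $ab=0$, then $u=1$ or $w_0=1$, and $U^2=E$. In all cases

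$$U^2=e^{-2\pi iab},\qquad C^2=\cos^2(\pi ab)\qquad\text{on }\psi^\perp. \tag{3.4}$$

**Result 2.** *If $ab\ne0$, the state $\psi_{a,b}$ has bounded covariance:*

$$\Sigma(g)\le\frac{\sigma^2\|g_\perp\|^2}{1-|\cos\pi ab|}.$$

*It is isotropic exactly when $|ab|=1/2$. In particular, the bounds (2.3) are sharp.*

For an isotropic state, formula (I.3) is also exact for a finite number of harmonics in a suitable basis. The space $\psi^\perp$ is the sum of the eigenspaces $U=\pm i$. Each is invariant under $J_x$, because $J_xUJ_x=U^{-1}$. Hence $\psi^\perp$ has an orthonormal basis with $J_xe_j=e_j$ and $J_pe_j=\pm ie_j$. Every line $\mathbb Ce_j$ is invariant under $K$, so the derivation of (1.7) applies to the model spanned by $\psi,e_1,\dots,e_{s-1}$ for any $s$.

On each of these lines the real form $I$ has the two eigenvalues $2(N\pm\sqrt{n^2+m^2})$. All complex coefficients thus have the same variance, while the error of each one is elliptical in the complex plane.

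## 4. Determination of All Isotropic States

Let $\psi$ be any regular state satisfying (2.4). No smoothness or decay beyond $\psi\in L^2$ is assumed.

Multiplication by a constant phase, dilation, and shifts in coordinate or momentum are unitary operators. Applying one of them to $\psi$ conjugates $J_x$, $J_p$, and $\rho$ by that operator. These symmetries therefore preserve (2.4).

**The kernel equation.** Let $W$ be the tempered distribution $W(t)=\frac1{2\pi}\int w(p)e^{ipt}dp$. The operator $w(\hat p)\Pi$ has the kernel $W(x+y)$, so (2.4) reads

$$W(x+y)u^*(y)+u(x)W^*(x+y)=2\psi(x)\psi^*(y).$$

Test this against $\zeta(x+y)\phi(y)$ with $\zeta,\phi\in C_c^\infty(\mathbb R)$. We get the following identity of distributions in $t$:

$$W(t)\int u^*\phi\,dy+W^*(t)\int u(t-y)\phi(y)\,dy=2\int\psi(t-y)\psi^*(y)\phi(y)\,dy. \tag{4.1}$$

The coefficient of $W^*$ is smooth. The right side is continuous, being a convolution of two $L^2$ functions.

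To justify (4.1), cut $w$ off to $[-R,R]$, which makes all kernels bounded functions. As $R\to\infty$, the cut-off operators and their adjoints converge strongly with bounded norms, and the cut-off $W$ converges as a distribution. The test function is the kernel of a trace-class operator, so the limit may be taken.

Let $Z$ be the set of $t$ for which $u(y)u(t-y)$ is almost everywhere constant in $y$. If $t_0\notin Z$, the functions $u^*(y)$ and $u(t_0-y)$ are linearly independent. We can then choose $\phi$ with

$$\int u^*\phi\,dy=0,\qquad \int u(t_0-y)\phi(y)\,dy\neq0 .$$

The second integral stays nonzero for $t$ near $t_0$. Thus the complement of $Z$ is open, and (4.1) shows that $W$ is a continuous function there.

It follows that (4.1) holds pointwise off $Z$, for every $\phi$. Removing $\phi$ and multiplying by $u(y)$, we obtain for every $t\notin Z$

$$W(t)+W^*(t)\,u(y)u(t-y)=2\psi(y)\psi(t-y)\quad\text{for almost all }y. \tag{4.2}$$

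In particular $W(t)\ne0$, since $\psi\neq0$ almost everywhere.

**The exceptional set has measure zero.** The shifts $\xi$ for which $u(y+\xi)/u(y)$ is almost everywhere constant form a group containing $Z-Z$. Suppose $Z$ has positive measure. By Steinhaus's theorem $Z-Z$ contains a neighborhood of zero, so this group is all of $\mathbb R$.

The constant is then a continuous character $e^{i\lambda\xi}$, and $u(y)=\mathrm{const}\cdot e^{i\lambda y}$. After a symmetry, $u=1$ and $\psi$ is real. This gives $w(-p)=w^*(p)$, hence $U^2=E$ and $C^2=E$, which contradicts $C=\rho$. So $Z$ has measure zero.

**The phase of $W$ is linear.** Put $\omega(t)=-W(t)/W^*(t)$ for $t\notin Z$. The right side of (4.2) is integrable in $y$, so

$$u(y)u(t-y)-\omega(t)\in L^1(dy). \tag{4.3}$$

This relation determines $\omega(t)$ from $u$, because a nonzero constant is not integrable.

Every real $\xi$ equals $t-t'$ for some $t,t'\notin Z$. All the functions involved have modulus one, so we may divide the relations (4.3) for $t$ and $t'$. The result is

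$$\frac{u(y+\xi)}{u(y)}-q(\xi)\in L^1(dy),\qquad q(\xi)=\frac{\omega(t)}{\omega(t')}.$$

The constant $q(\xi)$ is again unique. Multiplying two such relations gives $q(\xi+\xi')=q(\xi)q(\xi')$. For fixed $t'\notin Z$, the formula $q(\xi)=\omega(t'+\xi)/\omega(t')$ shows that $q$ is continuous at zero. Therefore $q(\xi)=e^{i\lambda\xi}$ and $\omega(t)=e^{i(\lambda t+\mu)}$ with real $\lambda,\mu$.

Replace $\psi$ by $e^{-i(\lambda x/2+\mu/4)}\psi$. This leaves $Z$ unchanged and, by (4.3), makes $\omega=1$. For the new state $W^*=-W$ off $Z$.

**The addition formula.** Let $f=1/\psi=f_1+if_2$ with $f_1,f_2$ real. Note that $uf=f^*$. Dividing (4.2) by $W(t)\psi(y)\psi(t-y)$ and putting $x=t-y$, we find

$$f_1(x)f_2(y)+f_2(x)f_1(y)=M(x+y)\quad\text{for almost all }(x,y), \tag{4.4}$$

where $M=1/(iW)$ is real. This is a Levi-Civita equation [14]. We recall its solution, since our functions are only known to be measurable.

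The functions $f_1,f_2$ are linearly independent, for otherwise $u$ would be constant and $Z=\mathbb R$. Let $V$ be their real span. We regard it as a subspace of the measurable functions modulo null sets, with convergence in measure on bounded sets. In this topology $V$ is closed and translations act continuously.

By (4.4), almost all translates of $M$ lie in $V$, and hence all of them do. They span $V$, because $f_1$ and $f_2$ are independent. So $V$ is translation invariant, and translations act on it as a continuous group $e^{tS}$ of real $2\times2$ matrices. The column $\mathbf f=(f_1,f_2)^T$ satisfies $\mathbf f(x+t)=e^{tS}\mathbf f(x)$. Thus $e^{-xS}\mathbf f(x)$ is translation invariant, and

$$\mathbf f(x)=e^{xS}\mathbf f_0\quad\text{almost everywhere}. \tag{4.5}$$

There are three cases.

1. The eigenvalues of $S$ are nonreal, with real part $\lambda$. Then $|f|\le\mathrm{const}\cdot e^{\lambda x}$, and $\psi=1/f$ is not in $L^2$.

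2. There is a double eigenvalue $\lambda$. Then $\psi=e^{-\lambda x}/(\alpha+\beta x)$. Square integrability requires $\lambda=0$, $\beta\ne0$, and $\alpha/\beta\notin\mathbb R$. But then $\tilde\psi$ vanishes on a half-line, so the state is not regular.

3. There are real eigenvalues $\lambda_1<\lambda_2$. Then $f=\alpha e^{\lambda_1x}+\beta e^{\lambda_2x}$. Independence of $f_1,f_2$ gives $\alpha\beta\ne0$ and $\alpha/\beta\notin\mathbb R$. Square integrability of $\psi$ gives $\lambda_1<0<\lambda_2$.

Only the third case can occur. A dilation makes $\lambda_1=-\tau(1+a)$ and $\lambda_2=\tau(1-a)$ with $|a|<1$. A shift makes $|\alpha|=|\beta|$, so that $\alpha/\beta=e^{i\pi b}$ with $|b|<1$. The state is now a multiple of $\psi_{a,b}$, and Result 2 forces $|ab|=1/2$.

**Result 3.** *A regular state is isotropic if and only if it is obtained from some $\psi_{a,b}$ with $|ab|=1/2$ by a constant phase factor, a dilation, and shifts in coordinate and momentum. Its covariance is then (I.3).*

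## 5. Stability of the Reconstruction. Phase Cone

The Fisher information describes infinitesimal deviations. For an isotropic state $\psi$, a similar estimate holds for finite deviations. The distance between the distributions produced by two functions will be measured by

$$D(\chi_1,\chi_2)=\Big(\big\||\chi_1|-|\chi_2|\big\|^2+\big\||\tilde\chi_1|-|\tilde\chi_2|\big\|^2\Big)^{1/2}.$$

For $0<\varepsilon<\pi/8$, let $\mathcal K_\varepsilon$ consist of all $\chi\in L^2$ such that $\langle\psi,\chi\rangle$ is real and, almost everywhere,

$$|\arg(\chi/\psi)|\le\varepsilon,\qquad|\arg(\tilde\chi/\tilde\psi)|\le\varepsilon. \tag{5.1}$$

Zero values are allowed. This is a closed convex cone, defined by conditions on phases alone.

Let $h$ be a finite Chebyshev–Hermite sum orthogonal to $\psi$. By (3.1) and (3.2), the ratios $h/\psi$ and $\tilde h/\tilde\psi$ are bounded. Hence $\psi+th\in\mathcal K_\varepsilon$ for all small real $t$. Such $h$ are dense in $\psi^\perp$, so the complex span of the cone is dense in $L^2$.

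We need an elementary inequality. Let $z_j=r_je^{i\theta_j}$ with $|\theta_j|\le\varepsilon$ and $r_1\ge r_2\geq0$. Then

$$\operatorname{Re}(z_1-z_2)=(r_1-r_2)\cos\theta_1+r_2(\cos\theta_1-\cos\theta_2).$$

We have $|\cos\theta_1-\cos\theta_2|\le\sin\varepsilon\,|e^{i\theta_1}-e^{i\theta_2}|$ and $r_2|e^{i\theta_1}-e^{i\theta_2}|\le|z_1-z_2|$. Therefore

$$|\operatorname{Re}(z_1-z_2)|\le\big||z_1|-|z_2|\big|+\sin\varepsilon\,|z_1-z_2|. \tag{5.2}$$

Take $\chi_1,\chi_2\in\mathcal K_\varepsilon$ and put $h=\chi_1-\chi_2$. Define

$$Q(h)=\tfrac14\|h+J_xh\|^2+\tfrac14\|h+J_ph\|^2=\|h\|^2+\tfrac12\operatorname{Re}\langle h,(J_x+J_p)h\rangle .$$

Apply (5.2) pointwise to $\chi_j\psi^*/|\psi|$ and to $\tilde\chi_j\tilde\psi^*/|\tilde\psi|$. Minkowski's inequality gives

$$\sqrt{Q(h)}\le D(\chi_1,\chi_2)+\sqrt2\sin\varepsilon\,\|h\|.$$

On the other hand, $h\in\mathbb R\psi\oplus\psi^\perp$. The operator $J_x+J_p$ equals $2$ on the first summand and has square $2$ on the second. Hence

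$$Q(h)\ge(1-1/\sqrt2)\|h\|^2=2\sin^2(\pi/8)\,\|h\|^2 .$$

Combining the two estimates proves the following.

**Result 4.** *If $\psi$ is isotropic and $0<\varepsilon<\pi/8$, then for all $\chi_1,\chi_2\in\mathcal K_\varepsilon$*

$$\|\chi_1-\chi_2\|\le\frac{D(\chi_1,\chi_2)}{\sqrt2\,\big(\sin\frac\pi8-\sin\varepsilon\big)}. \tag{5.3}$$

As $\varepsilon\to0$ the constant tends to $\sqrt{2+\sqrt2}\approx1.85$. No regular state admits a smaller local constant along a dense set of directions in $\psi^\perp$. Indeed, $D(\psi+th,\psi)^2/t^2\to Q(h)$ as $t\to0$, and (2.3) with $n=m$ gives $\inf_{h\perp\psi}Q(h)/\|h\|^2\le1-1/\sqrt2$.

Result 4 has a direct statistical meaning. Suppose the true state $\chi$ is known to lie in $\mathcal K_\varepsilon$, and any method estimates the square roots of its two densities with combined $L^2$ error $\Delta$. Choose a state $\chi'\in\mathcal K_\varepsilon$ whose fit to these estimates is within $\delta$ of the best possible. Then $D(\chi',\chi)\le2\Delta+\delta$, and (5.3) applies. On the cone, the psi function can therefore be estimated at the same rate as the two densities.

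## 6. Typical States. Several Degrees of Freedom

Bounded covariance is an exceptional property. Let $\psi=\sum_{k\le l}c_k\varphi_k$ with $c_l\neq0$, and put $\nu=c_l/c_l^*$. At infinity, $u(x)\to\nu$ and $w(p)\to(-1)^l\nu$.

Since $\sup|\varphi_k|\to0$ [16], the mass of $\varphi_k$ leaves every bounded interval in both representations. By (1.2),

$$\|U\varphi_k-(-1)^{k+l}\varphi_k\|\to0 .$$

For $k>l$, formula (1.7) and the Cauchy–Schwarz inequality give $\Sigma(\varphi_k)\ge\sigma^2/\langle\varphi_k,(E-C)\varphi_k\rangle$. This tends to infinity along the $k$ of the same parity as $l$. Thus $\eta=0$ for every finite superposition of oscillator states, once the number of estimated coefficients is unrestricted.

If regular states converge in $L^2$ to a regular state, their functions $u$ and $w$ converge locally in measure. Then $J_x$ and $J_p$ converge strongly, and (1.3) and (1.5) show that $\eta$ is upper semicontinuous. Consequently $\{\eta=0\}$ is a dense $G_\delta$ subset of the regular states.

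Now let $\psi\in L^2(\mathbb R^d)$ with $d\ge2$, and let the full coordinate and momentum vectors be measured. Section 1 is unchanged. With products of Chebyshev–Hermite functions, the bound in (2.1) becomes $(1-r)^{-d/2}$, while the weights $r^{k_1+\dots+k_d}$ sum to $(1-r)^{-d}$. So isotropy is again equivalent to (2.4).

The argument of Section 4 up to (4.5) also applies, with characters $e^{i\lambda\cdot\xi}$ of $\mathbb R^d$. It gives

$$\mathbf f(x)=\exp(x_1S_1+\dots+x_dS_d)\,\mathbf f_0$$

with commuting real $2\times2$ matrices $S_j$. Such matrices are real linear combinations of the unit matrix and one further matrix. Hence $\psi(x)=e^{\alpha\cdot x}G(\beta\cdot x)$ for some real vectors $\alpha,\beta$ and a function $G$ of one variable.

Fix a nonzero direction orthogonal to $\beta$. Along almost every line in this direction, $|\psi|^2$ is a nonzero multiple of a real exponential. This contradicts $\psi\in L^2$.

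Bounded covariance is nevertheless possible. Take the product of $d$ copies of $\psi_{a,b}$ with $ab=1/(d+1)$. By (1.2), its operator $U$ is the tensor power of the one-dimensional operator. By (3.4), the spectrum of $U$ on $\psi^\perp$ lies among the numbers $\pm e^{-i\pi j/(d+1)}$, $j=1,\dots,d$. Hence $\gamma\le\cos\frac{\pi}{d+1}$.

**Result 5.** *On the line, the covariance is unbounded on a dense $G_\delta$ set of regular states, which includes all finite Chebyshev–Hermite sums. For $d\ge2$ there are no isotropic regular states, but there are Schwartz states with*

$$\Sigma(g)\le\frac{\sigma^2\|g_\perp\|^2}{1-\cos\frac{\pi}{d+1}}.$$

**Conclusions**

The Cramér–Rao covariance of the coordinate–momentum experiment is determined by one unitary operator, built from the phases of $\psi$ and $\tilde\psi$. This operator always has mean value zero. As a consequence, the average variance per harmonic in the unrestricted model is at least twice the value (I.1).

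The isotropic form of (I.1) is realized by a one-parameter family of states, up to symmetries, and by no other regular state. These states attain the optimal variance and the optimal worst-direction information. On a cone around each of them, the nonlinear inverse problem is stable with a constant independent of the number of harmonics. Isotropy occurs only for one degree of freedom.

Two questions remain open. We have not determined whether an isotropic state shares its two densities with a different state outside the cone (5.1). Nor have we determined the smallest possible worst-direction variance for $d\ge2$.
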